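\documentclass[11pt]{article}

\usepackage{fullpage,times,url}
\usepackage{amsthm,amsfonts,amsmath,amssymb,natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wb}{\bar{\mathbf{w}}}
\newcommand{\zb}{\bar{\mathbf{z}}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
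\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Norm}[1]{\Big\|#1\Big\|}

\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{A Simpler Proof that Spurious Local Minima are Common\\ in Two-Layer ReLU Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safran and Shamir showed that fitting a sum of $k$ orthonormal ReLU neurons by a sum of $n$ ReLU neurons, with Gaussian inputs and the squared loss, leads to spurious local minima when $6\le n=k\le 20$, and for eleven values of $k$ when $n=k+1$. Their proof uses a computer to certify the spectra of Hessians with hundreds of rows. We give a simpler proof of the whole theorem, based on completing squares in the Hessian. For $n=k$ it uses no numerical data, covers every $k\ge 6$, and shows where the number $6$ comes from. For $n=k+1$, a single argument covers all $8\le k\le 19$. Its numerical input is seven numbers for each $k$, which are checked by substituting them into elementary formulas on a pocket calculator.
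\end{abstract}

\section{Introduction}

Can local search get stuck when training a neural network, even if the data is as favorable as one could ask for? A standard test case is the objective
\begin{equation}\label{eq:obj}
F(\bw_1,\ldots,\bw_n)=\E_{\bx\sim\Ncal(\mathbf{0},I)}\left[\frac12\Big(\sum_{i=1}^n[\bw_i\cdot\bx]_+-\sum_{i=1}^k[\bv_i\cdot\bx]_+\Big)^2\right],
\end{equation}
where $[z]_+=\max\{0,z\}$, the target neurons $\bv_1,\ldots,\bv_k$ are orthonormal, and $n\ge k$. Its minimal value is $0$. \citet{SS} proved that it nevertheless has local minima of positive value, both for $n=k\in\{6,\ldots,20\}$ and for $n=k+1$ with $k\in\{8,10,11,\ldots,19\}$. They found approximate critical points by gradient descent, and certified a lower bound on the spectrum of each $kn\times kn$ Hessian with a dedicated algorithm, which ran for up to several hours per point. Bounds on the third derivatives and on the Lipschitz constant of $F$ completed their argument.

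In this paper we show that these Hessians are positive definite for reasons that can be seen directly. For $n=k$, we find a critical point near the reflection $\frac2k\one\one^\top-I$ by the intermediate value theorem. Its Hessian is handled by one application of Jensen's inequality and one of Cauchy--Schwarz. For $n=k+1$, we split off from the Hessian three perfect squares, which account for almost all of the interaction between neurons. What remains reduces to two quadratic forms in two variables, the same for all $k$ in the range.

The case $n=k+1$ still involves a finite calculation: for each $k$, one evaluates seven coordinates of the gradient, eight curvatures and a few inner products at a tabulated point. No eigenvalue has to be computed.

We state the result and the two formulas behind it in \secref{sec:main}. The finite calculation is isolated in \secref{sec:data}, and the proofs are in \secref{sec:proofs}.

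\subsection{Related Work}

Apart from \citet{SS}, the closest work is that of Arjevani and Field. They restrict the objective to the fixed subspace of a permutation group, construct families of critical points as fractional power series in $1/k$ \citep{AFsym}, and expand the eigenvalues of the Hessian using the representation theory of the symmetric group \citep{AFhess,AFII}. The minima we use for $n=k$ are their ``type A'' family. \citet{AFhess} already state that this family consists of minima for $k\ge6$, and describe its eigenvalues by asymptotic expansions in $k$. The minima we use for $n=k+1$ extend Example~2 of \citet{SS}, and correspond to the over-parameterized ``type II'' family, which \citet{AFann} study by power series and numerical methods. Thus neither the minima nor the restriction to a fixed subspace are new here. Our contribution is the elementary, non-asymptotic proof that these points exist and are minima.

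We take the closed form of the objective from \citet{CS}. Its gradient appears in \citet{BG} and its Hessian in \citet{SS}; we rederive both. Separating the low-order moments is an idea from the Hermite expansion of the loss \citep{GLM}. For $n=k+1$, our passage from an approximate critical point to an exact one follows the outline of \citet{SS}. The effect of adding neurons is studied through the diagonal blocks of the Hessian by \citet{SYS}, and through summary statistics and simulations by \citet{HLS}. \citet{ZBGL} study spurious minima for targets of rank at most two, a setting that does not include ours.

\section{Main Result and Proof Technique}\label{sec:main}

A local minimum of $F$ is \emph{spurious} if its value is positive.

\begin{theorem}\label{thm:main}
Let $\bv_1,\ldots,\bv_k$ be orthonormal vectors in $\reals^k$. Suppose that $n=k\ge6$, or that $n=k+1$ and $8\le k\le19$. Then the objective in \eqref{eq:obj} has a spurious local minimum, at which its Hessian is positive definite.
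\end{theorem}

\begin{remark}
This contains Theorem~1 of \citet{SS}, and adds the cases $n=k>20$ and $(k,n)=(9,10)$.
\end{remark}

Their extension to high dimensions also follows, with no further calculation.

\begin{corollary}\label{cor:main}
For $(k,n)$ as in \thmref{thm:main}, spurious local minima exist for orthonormal targets in $\reals^d$, for every $d\ge k$. If the targets are drawn independently from $\Ncal(\mathbf{0},cI)$ in $\reals^d$, where $c>0$, they exist with probability $1-\exp(-\Omega(d))$.
\end{corollary}

We work with $L=2\pi F$, and write $\zb=\bz/\norm{\bz}$. The only external fact used to prove the theorem is the formula of \citet{CS},
\begin{equation}\label{eq:kernel}
2\pi\,\E\big[[\bw\cdot\bx]_+[\bz\cdot\bx]_+\big]=\norm{\bw}\norm{\bz}\,\kappa(\wb\cdot\zb),\qquad
\kappa(\rho)=\sqrt{1-\rho^2}+\rho\Big(\frac\pi2+\arcsin\rho\Big).
\end{equation}
Note that $\kappa'=\frac\pi2+\arcsin\rho$ and $\kappa-\rho\kappa'=1/\kappa''=\sqrt{1-\rho^2}$.

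Call $W=(\bw_1,\ldots,\bw_n)$ \emph{regular} if the $n+k$ vectors $\bw_i,\bv_j$ are nonzero and no two are parallel. Then $L$ is smooth near $W$. Put $r_i=\norm{\bw_i}$ and $\rho_{ij}=\wb_i\cdot\wb_j$, and let $P_i$ be the orthogonal projection onto $\bw_i^\perp$. For $\by\perp\bw_i$, define
\[
\sigma_i=\sum_{\bz}\pm\norm{P_i\bz},\qquad
H_i(\by)=\sum_{\bz}\pm\Big(\norm{P_i\bz}\norm{\by}^2+\frac{(\bz\cdot\by)^2}{\norm{P_i\bz}}\Big).
\]
In such sums, $\bz$ runs over the neurons $\bw_j$, $j\ne i$, with the sign $+$, and over the targets with the sign $-$. In $\reals^k$, the form $H_i$ on $\bw_i^\perp$ has trace $(k-1)\sigma_i+\sigma_i=k\sigma_i$.

Given a perturbation $U=(\bu_1,\ldots,\bu_n)$, write $\bu_i=\alpha_i\wb_i+\by_i$ with $\by_i\perp\bw_i$. For a function $\phi$, let
\[
C_{ij}[\phi]=\phi'\,\bu_i\cdot\bu_j+(\phi-\rho\phi')\,\alpha_i\alpha_j+\phi''\,(\by_i\cdot\wb_j)(\by_j\cdot\wb_i),\qquad\text{evaluated at }\rho=\rho_{ij}.
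\]
The last term is omitted when $i=j$, so $C_{ii}[\phi]=\phi(1)\alpha_i^2+\phi'(1)\norm{\by_i}^2$. Finally, let
\[
\chi(\rho)=\kappa(\rho)-1-\frac\pi2\rho-\frac12\rho^2,\qquad
S_i(\by)=\Big(\frac\pi2-1\Big)\norm{\by}^2+\frac{H_i(\by)}{r_i}.
\]

\begin{lemma}\label{lem:key}
At a regular point, the gradient of $L$ with respect to $\bw_i$ is
\begin{equation}\label{eq:grad}
\nabla_iL=\sigma_i\wb_i+\pi\bw_i+\sum_{\bz}\pm\kappa'(\wb_i\cdot\zb)\,\bz .
\end{equation}
With $M=\sum_i(\alpha_i\wb_i\wb_i^\top+\by_i\wb_i^\top+\wb_i\by_i^\top)$, the quadratic form of the Hessian of $L$ is
\begin{align}
Q(U)&=\sum_{i,j}C_{ij}[\kappa]+\sum_i\frac{H_i(\by_i)}{r_i}\label{eq:hess}\\
&=\Big(\sum_i\alpha_i\Big)^2+\frac\pi2\Norm{\sum_i\bu_i}^2+\frac12\norm{M}_F^2+\sum_i\Big(\frac{\pi-3}{2}\alpha_i^2+S_i(\by_i)\Big)+\sum_{i\ne j}C_{ij}[\chi].\label{eq:squares}
\end{align}
\end{lemma}

The derivation takes a few lines and appears in \secref{sec:technical}.

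By rotational invariance we may take $\bv_i=\be_i$. If some $\bw_i$ has a negative $j$-th coordinate, then at $\bx=-\be_j$ the trained network is positive and the target network is zero, so $F>0$ by continuity. It therefore suffices to find a regular critical point with a negative coordinate, at which $Q$ is positive definite.

For $n=k$ we use \eqref{eq:hess}, where the cross terms combine with the positive terms of the $H_i$ into squares. For $n=k+1$ we use \eqref{eq:squares}. Since $\chi(\rho)=O(\rho^4)$, nearly orthogonal neurons contribute very little to its last sum, and at our points only one pair of neurons is far from orthogonal.

\section{Numerical Data}\label{sec:data}

This section is needed only for $n=k+1$. Let $m=k-1$. We index the neurons by $j\in[m]=\{1,\ldots,m\}$ and $l\in\{A,B\}$. Let $\bff=(\be_1+\cdots+\be_m)/\sqrt m$, let $\Pi$ be the plane spanned by $\bff$ and $\be_k$, and write
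\[
\be_j=\sqrt{1-1/m}\;\bq_j+\bff/\sqrt m\qquad(j\in[m]).
\]
The $\bq_j$ are unit vectors in $\Pi^\perp$ with sum zero and mutual inner products $-\frac1{m-1}$. They satisfy $\sum_j(\bq_j\cdot\bxi)^2=\frac m{m-1}\norm{\bxi}^2$ for $\bxi\in\Pi^\perp$.

The objective is unchanged if we apply the same permutation to the first $m$ neurons and the first $m$ coordinates. Let $\Vcal$ be the seven-dimensional subspace fixed by all these symmetries. Each row of Table~\ref{tbl:points} defines a regular point $W_0\in\Vcal$ by
\[
\bw_j=r\big(\sqrt{1-\norm{\bp}^2}\,\bq_j+\bp\big),\qquad
\bw_l=r_l(\sin\theta_l\,\bff-\cos\theta_l\,\be_k),
\]
where $r=T/m$, $\bp=\bs/T$ and $\bs=s_1\bff+s_2\be_k=\sum_j\bw_j$. The rows were found by Newton's method and interpolation in $1/\sqrt m$, but their origin plays no role in the proof.

\begin{table}[t]
\centering\small
\caption{The points $W_0$ for $n=k+1$. Angles are in radians.}\label{tbl:points}
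\vskip 0.2cm
\begin{tabular}{r|r|cc|cc|cc}
$k$ & \multicolumn{1}{c|}{$T$} & $s_1$ & $s_2$ & $r_A$ & $\theta_A$ & $r_B$ & $\theta_B$\\\hline
8 & 7.0928969 & 2.1298471 & 1.6106825 & 0.3839807 & 1.0561741 & 0.5190879 & 0.3576955\\
9 & 8.0946729 & 2.3417560 & 1.6379568 & 0.3631522 & 1.0195658 & 0.5394819 & 0.3335325\\
10 & 9.0935417 & 2.5366498 & 1.6617450 & 0.3468060 & 0.9899384 & 0.5579494 & 0.3134643\\
11 & 10.0908339 & 2.7182554 & 1.6827416 & 0.3334660 & 0.9653690 & 0.5747295 & 0.2964231\\
12 & 11.0872936 & 2.8890824 & 1.7014359 & 0.3222523 & 0.9445852 & 0.5900278 & 0.2817029\\
13 & 12.0833497 & 3.0509153 & 1.7181957 & 0.3126013 & 0.9267223 & 0.6040293 & 0.2688175\\
14 & 13.0792542 & 3.2050791 & 1.7333085 & 0.3041398 & 0.9111650 & 0.6168914 & 0.2574150\\
15 & 14.0751559 & 3.3525922 & 1.7470056 & 0.2966097 & 0.8974641 & 0.6287492 & 0.2472327\\
16 & 15.0711425 & 3.4942590 & 1.7594757 & 0.2898268 & 0.8852827 & 0.6397180 & 0.2380695\\
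17 & 16.0672641 & 3.6307289 & 1.7708749 & 0.2836560 & 0.8743633 & 0.6498966 & 0.2297686\\
18 & 17.0635477 & 3.7625370 & 1.7813340 & 0.2779953 & 0.8645051 & 0.6593701 & 0.2222046\\
19 & 18.0600061 & 3.8901301 & 1.7909629 & 0.2727662 & 0.8555489 & 0.6682118 & 0.2152769
\end{tabular}
\end{table}

\paragraph{The gradient.} The vector $\wb_j$ has three distinct coordinates: $a$ in place $j$, $b$ in the other places of $[m]$, and $c$ in place $k$. Put
\[
\delta=\theta_A-\theta_B,\qquad b_l=\frac{\sin\theta_l}{\sqrt m},\qquad
\rho_0=\wb_1\cdot\wb_2=\frac{m\norm{\bp}^2-1}{m-1},\qquad
\rho_l=\wb_j\cdot\wb_l=\bp\cdot\wb_l .
\]
Write $\hat t=\sqrt{1-t^2}$, and let $l'$ be the element of $\{A,B\}$ other than $l$. Collecting equal terms in \eqref{eq:grad} gives
\begin{align*}
\sigma_j&=(m-1)r\hat\rho_0+r_A\hat\rho_A+r_B\hat\rho_B-\hat a-(m-1)\hat b-\hat c,\\
\sigma_l&=T\hat\rho_l+r_{l'}\sin\delta-m\hat b_l-\sin\theta_l,\\
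\nabla_jL&=(\sigma_j+r\arccos\rho_0)\wb_j+\kappa'(\rho_0)\bs+\kappa'(\rho_A)\bw_A+\kappa'(\rho_B)\bw_B\\
&\qquad-(\kappa'(a)-\kappa'(b))\be_j-\sqrt m\,\kappa'(b)\bff-\kappa'(c)\be_k,\\
\nabla_lL&=(\sigma_l+\pi r_l)\wb_l+(\pi-\delta)\bw_{l'}+\kappa'(\rho_l)\bs-\sqrt m\,\kappa'(b_l)\bff-\theta_l\be_k .
\end{align*}
Thus $\nabla_jL$ has three coordinates, along $\bq_j,\bff,\be_k$, which do not depend on $j$. Each $\nabla_lL$ has two.

\paragraph{The curvatures.} Define the unit vectors
\[
\bnu=\frac{s_2\bff-s_1\be_k}{\norm{\bs}},\qquad
\btau_j=\sqrt{1-\norm{\bp}^2}\,\bar{\bp}-\norm{\bp}\bq_j,\qquad
\btau_l=\cos\theta_l\,\bff+\sin\theta_l\,\be_k .
\]
The vector $\bnu$ is orthogonal to all of $\bw_1,\ldots,\bw_m$. We have
\[
\bw_l^\perp=\mathrm{span}(\btau_l)\oplus\Pi^\perp,\qquad
\bw_j^\perp=\mathrm{span}(\bnu,\btau_j)\oplus(\Pi^\perp\cap\bq_j^\perp).
\]
Since the $\bq_j$ sum to zero, $H_l$ and $H_j$ have no cross terms between the two summands. For any unit vector $\bxi$ in the respective second summand,
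\[
H_l(\bxi)=\sigma_l+\frac{r(1-\rho_0)}{\hat\rho_l}-\frac1{\hat b_l},\qquad
H_j(\bxi)=\sigma_j+\frac{r(1-\rho_0)}{\hat\rho_0}-\frac1{\hat b}.
\]
The trace gives $H_l(\btau_l)=k\sigma_l-(m-1)H_l(\bxi)$. For $\by\in\mathrm{span}(\bnu,\btau_j)$ and any $i\in[m]\setminus\{j\}$,
\[
H_j(\by)=\sigma_j\norm{\by}^2+(m-1)\Big(\frac{r(\wb_i\cdot\by)^2}{\hat\rho_0}-\frac{(\be_i\cdot\by)^2}{\hat b}\Big)+\sum_l\frac{r_l(\wb_l\cdot\by)^2}{\hat\rho_l}-\frac{(\be_j\cdot\by)^2}{\hat a}-\frac{(\be_k\cdot\by)^2}{\hat c}.
\]
Hence eight numbers determine all the forms $S_i$. They are listed in Table~\ref{tbl:curv}, where $S_j(\cdot,\cdot)$ is the symmetric bilinear form of $S_j$.

\begin{table}[t]
\centering\small
\caption{The forms $S_i$ at $W_0$, to within $0.001$.}\label{tbl:curv}
\vskip 0.2cm
\begin{tabular}{r|cc|cc|ccrc}
$k$ & $S_A(\btau_A)$ & $S_B(\btau_B)$ & $S_A(\bxi)$ & $S_B(\bxi)$ & $S_j(\btau_j)$ & $S_j(\bxi)$ & $S_j(\bnu)$ & $|S_j(\bnu,\btau_j)|$\\\hline
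8 & 0.386 & 0.475 & 0.137 & 0.613 & 0.411 & 0.354 & $-0.032$ & 0.060\\
9 & 0.394 & 0.487 & 0.156 & 0.614 & 0.439 & 0.376 & 0.011 & 0.045\\
10 & 0.400 & 0.497 & 0.169 & 0.613 & 0.462 & 0.394 & 0.048 & 0.034\\
11 & 0.405 & 0.504 & 0.178 & 0.611 & 0.480 & 0.409 & 0.082 & 0.024\\
12 & 0.409 & 0.509 & 0.184 & 0.608 & 0.495 & 0.421 & 0.111 & 0.016\\
13 & 0.412 & 0.514 & 0.188 & 0.604 & 0.508 & 0.432 & 0.137 & 0.009\\
14 & 0.415 & 0.518 & 0.190 & 0.601 & 0.518 & 0.441 & 0.160 & 0.004\\
15 & 0.417 & 0.521 & 0.191 & 0.598 & 0.527 & 0.449 & 0.181 & 0.001\\
16 & 0.420 & 0.524 & 0.192 & 0.595 & 0.535 & 0.456 & 0.200 & 0.005\\
17 & 0.422 & 0.526 & 0.192 & 0.593 & 0.542 & 0.463 & 0.217 & 0.009\\
18 & 0.423 & 0.528 & 0.192 & 0.590 & 0.548 & 0.468 & 0.233 & 0.012\\
19 & 0.425 & 0.530 & 0.192 & 0.588 & 0.553 & 0.473 & 0.247 & 0.015
\end{tabular}
\end{table}

\begin{lemma}\label{lem:data}
For $8\le k\le19$, we have $\norm{\nabla L(W_0)}<10^{-6}$, and the forms $S_i$ at $W_0$ are as in Table~\ref{tbl:curv}. Moreover, at $W_0$,
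\[
|\rho_0|\le0.0014,\qquad|\rho_l|\le0.15,\qquad\wb_l\cdot\bnu\ge0.91,\qquad\sum_{\bz}|\bz\cdot\wb_i|\le6.16\ \text{ for every neuron }i.
\]
\end{lemma}

\begin{proof}
Substitute each row of Table~\ref{tbl:points} into the formulas above. Only the gradient requires many digits. Nine decimal places suffice if $\hat a$ and $\kappa'(a)=\pi-\arcsin\hat a$ are computed from $\hat a^2=(m-1)b^2+c^2$. The last sum is largest for $i=A$, where it equals $T\rho_A+r_B\cos\delta+\sqrt m\sin\theta_A+\cos\theta_A$.
\end{proof}

\begin{example}
For $k=8$, the substitution gives (rounded to seven places)
\begin{gather*}
a=0.9711987,\qquad b=-0.0294559,\qquad c=0.2270839,\\
\rho_0=-0.0013098,\qquad\rho_A=0.1496143,\qquad\rho_B=-0.1075783,\qquad\sigma_j=-0.2341876.
\end{gather*}
All seven coordinates of the gradient are below $2\cdot10^{-7}$ in absolute value, so $\norm{\nabla L}<\sqrt{3\cdot7+4}\cdot2\cdot10^{-7}=10^{-6}$. To four decimal places, this $W_0$ is the point in Example~2 of \citet{SS}.
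\end{example}

\section{Proofs}\label{sec:proofs}

Throughout, $m=k-1$.

\subsection{Proof of \thmref{thm:main} for $n=k$}

\subsubsection{A Critical Point}

Let $\bw_i=r\wb_i$, where $\wb_i$ has the entry $-a$ in place $i$ and $b$ in all other places:
\[
\wb_i=b\one-(a+b)\be_i,\qquad a,b>0,\qquad a^2+mb^2=1.
\]
Then $\sum_i\wb_i=s\one$ with $s=mb-a$. The number $s$ increases with $b$, and equals $1$ when $b=2/k$ and $a=1-2/k$. We use $s\in[0,1]$ as the parameter. As $k\ge6$, on this range
\begin{equation}\label{eq:ab}
b\le\tfrac13,\qquad a\ge\tfrac23 .
\end{equation}
Expanding $\norm{\sum_i\wb_i}^2=ks^2$ shows that distinct $\wb_i$ have inner product $\rho=(s^2-1)/m\in[-1/m,0]$. These points are regular. Put
\[
\theta=\arccos\rho,\qquad q=\sqrt{1-a^2}=b\sqrt m,\qquad\Lambda=\frac{\arcsin a+\arcsin b}{a+b}\le\frac\pi2 .
\]
Every $\sigma_i$ equals $\sigma=mr\sin\theta-q-m\sqrt{1-b^2}$. Substituting $\be_i=(b\one-\wb_i)/(a+b)$ in \eqref{eq:grad}, we get
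\[
\nabla_iL=(\sigma+\theta r-\Lambda)\wb_i+h\one,\qquad h=(\pi-\theta)rs+\Lambda b-\arcsin b-\frac\pi2 .
\]
We make the first coefficient vanish by choosing
\begin{equation}\label{eq:r}
r=\frac{\Lambda+q+m\sqrt{1-b^2}}{\theta+m\sin\theta}.
\end{equation}
Now $h$ is a continuous function of $s$, and $h(0)<0$ because $\Lambda b<\pi/2$.

At $s=1$ we have $\theta=\pi/2$, $a+b=1$ and $mb=1+a$. Hence
\[
h(1)=\frac\pi2(r-1)+\Gamma,\qquad\Gamma=b\arcsin a-a\arcsin b .
\]
Integrating $\arcsin t\ge t$ gives $\sqrt{1-t^2}\ge1+t^2/2-t\arcsin t$. Applied to $t=a$ and $t=b$, this shows that the numerator in \eqref{eq:r} is at least $k+\frac12+\Gamma$. The denominator is $m+\frac\pi2$, so
\[
\Big(m+\frac\pi2\Big)h(1)\ge(k+\pi-1)\Gamma-\frac{\pi(\pi-3)}4 .
\]
The Taylor coefficients of $\arcsin$ are nonnegative, and $(k+2)ab=2(1-b^2)$. So by \eqref{eq:ab},
\[
(k+2)\Gamma\ge2(1-b^2)\Big(\frac{a^2-b^2}6+\frac{3(a^4-b^4)}{40}\Big)\ge\frac{16}9\cdot\frac5{72}>0.12>\frac{\pi(\pi-3)}4 .
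\]
Thus $h(1)>0$, and $h$ vanishes at some $s\in(0,1)$. We fix this critical point.

We need one rough estimate of its position. From $h=0$ and $\theta\ge\pi/2$ we get $\frac\pi2rs\ge\frac\pi2-(\frac\pi2-1)b$, so $rs>0.87$. In \eqref{eq:r}, the numerator is at most $\frac\pi2+q+m-\frac{q^2}2\le\frac\pi2+m+\frac12$. The denominator is at least $\frac\pi2+|\rho|+m(1-\rho^2)\ge\frac\pi2+m$. Hence $r<1.08$, and
\begin{equation}\label{eq:rs}
rs^2=(rs)^2/r>0.7 .
\end{equation}

\subsubsection{Lower Bound on the Hessian}

Let $t_i=\by_i\cdot\be_i$ and $p_{ij}=\by_i\cdot\wb_j+\by_j\cdot\wb_i$, and write $\bt=(t_i)$, $\balpha=(\alpha_i)$ and $P^2=\sum_{i<j}p_{ij}^2$. At our point,
\[
H_i(\by_i)=\sigma\norm{\by_i}^2+\frac r{\sin\theta}\sum_{j\ne i}(\by_i\cdot\wb_j)^2-\frac{\norm{\by_i}^2-t_i^2}{\sqrt{1-b^2}}-\frac{t_i^2}q .
\]
Since $\sigma+\theta r=\Lambda$, \eqref{eq:hess} becomes
\begin{align*}
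Q(U)={}&\frac{P^2}{\sin\theta}+(\pi-\theta)\Norm{\sum_i\bu_i}^2+(\theta-\sin\theta)\norm{\balpha}^2+\sin\theta\Big(\sum_i\alpha_i\Big)^2\\
&+\frac1r\Big(\Lambda-\frac1{\sqrt{1-b^2}}\Big)\sum_i\norm{\by_i}^2-\frac1r\Big(\frac1q-\frac1{\sqrt{1-b^2}}\Big)\norm{\bt}^2 .
\end{align*}
As $\frac\pi2\le\theta<2$, the first line is at least $N:=P^2+\norm{\sum_i\bu_i}^2+\frac12\norm{\balpha}^2$.

\paragraph{The coefficient of $\sum_i\norm{\by_i}^2$ is positive.} The number $\Lambda$ is the average of $(1-t^2)^{-1/2}$ over $t\in[-b,a]$. This is an increasing, strictly convex function of $t^2$, and the average of $t^2$ is
\[
\frac{a^2-ab+b^2}3=b^2+\frac{(a+b)(a-2b)}3\ge b^2 .
\]
By Jensen's inequality, $\Lambda>(1-b^2)^{-1/2}$. This is where the number $6$ comes from: at $s=1$, the condition $a\ge2b$ reads $1-2/k\ge4/k$.

\paragraph{The last term is dominated by $N$.} From $\by_i\cdot\wb_i=0$ we get $\by_i\cdot\one=(a+b)t_i/b$. Summing $p_{ij}$ over $j\neq i$, and using $\sum_j\wb_j=s\one$ and $\by_j=\bu_j-\alpha_j\wb_j$, we obtain
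\[
\frac{s(a+b)}b\,t_i=\sum_{j\ne i}p_{ij}-\wb_i\cdot\sum_j\bu_j+\sum_j\rho_{ij}\alpha_j .
\]
The Gram matrix $(\rho_{ij})$ has spectral norm $1-\rho=(a+b)^2\in[1,\frac65]$. Taking Euclidean norms over $i$ and dividing by $a+b$ gives
\[
\frac sb\norm{\bt}\le\sqrt{2m}\,P+\Norm{\sum_j\bu_j}+\sqrt{6/5}\,\norm{\balpha}\le\sqrt{(2m+3.4)N}\le\sqrt{2.7\,mN},
\]
by Cauchy--Schwarz and $m\ge5$. Since $mb^2=q^2$, \eqref{eq:rs} yields
\[
\frac1r\Big(\frac1q-\frac1{\sqrt{1-b^2}}\Big)\norm{\bt}^2\le\frac{2.7\,q(1-q)}{rs^2}N\le\frac{27}{28}N .
\]
Therefore $Q(U)$ is at least $\norm{\balpha}^2/56$ plus a positive multiple of $\sum_i\norm{\by_i}^2$, and is positive definite. The critical point has negative coordinates, so it is a spurious local minimum.\qed

\subsection{Proof of \thmref{thm:main} for $n=k+1$}

We use the notation of \secref{sec:data}, so $7\le m\le18$. Let $\Bcal$ be the closed ball in $\Vcal$ with center $W_0$ and radius $\epsilon=10^{-4}$, in the Euclidean norm of $\reals^{kn}$. The estimates at $W_0$ persist on this small ball in the following form, which is verified in \secref{sec:technical}.

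\begin{lemma}\label{lem:ball}
Every point of $\Bcal$ is regular and satisfies
\begin{gather*}
0.639\le\delta\le0.7,\qquad|\rho_0|\le0.002,\qquad|\rho_l|\le0.151,\qquad\wb_l\cdot\bnu\ge0.9,\\
S_l(\btau_l)\ge0.364,\qquad S_A(\bxi)\ge0.115,\qquad S_B(\bxi)\ge0.56,\qquad
S_j(\by)\ge0.04\norm{\by}^2-0.09(\by\cdot\bnu)^2,
\end{gather*}
for all unit vectors $\bxi\in\Pi^\perp$ and all $\by\perp\bw_j$.
\end{lemma}

\subsubsection{Lower Bound on the Hessian}

\begin{lemma}\label{lem:pd}
At every point of $\Bcal$, we have $Q(U)\ge0.01\norm{U}^2$ for $U\in\Vcal$, and $Q(U)>0$ for nonzero $U\in\Vcal^\perp$.
\end{lemma}

\begin{proof}
We first bound the terms $C_{ij}[\chi]$ of \eqref{eq:squares} for all pairs other than $\{A,B\}$. We have
\[
\chi'=\arcsin\rho-\rho,\qquad\chi-\rho\chi'=-\tfrac12\big(1-\sqrt{1-\rho^2}\big)^2,\qquad\chi''=(1-\rho^2)^{-1/2}-1 .
\]
For distinct $i,j\in[m]$ and $l\in\{A,B\}$, \lemref{lem:ball} therefore gives
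\[
|C_{ij}[\chi]|\le3\cdot10^{-6}\norm{\bu_i}\norm{\bu_j},\qquad
|C_{jl}[\chi]|\le0.00065\norm{\bu_j}\norm{\bu_l}+0.0116\norm{\by_j}\,|\by_l\cdot\wb_j| .
\]
Also $\sum_j(\by_l\cdot\wb_j)^2\le(1+17|\rho_0|)\norm{\by_l}^2\le1.034\norm{\by_l}^2$. By Cauchy--Schwarz, the sum over all these ordered pairs is at most
\[
\big(17\cdot3\cdot10^{-6}+0.00065\sqrt{2m}\big)\norm{U}^2+0.0116\sqrt{2\cdot1.034}\sum_i\norm{\by_i}^2\le0.004\sum_i\alpha_i^2+0.021\sum_i\norm{\by_i}^2
\]
in absolute value. Put $t_j=\bu_j\cdot\bnu=\by_j\cdot\bnu$, and note that $t_j^2\le\norm{\bu_j}^2$. Since $\frac{\pi-3}2>0.07$, \eqref{eq:squares} gives
\begin{equation}\label{eq:reduced}
\begin{split}
Q(U)\ge{}&\frac\pi2\Norm{\sum_i\bu_i}^2+\frac12\norm{M}_F^2+\sum_{j\in[m]}\big(0.019\norm{\bu_j}^2-0.09\,t_j^2\big)\\
&+\sum_{l\in\{A,B\}}\big(0.066\,\alpha_l^2+S_l(\by_l)-0.021\norm{\by_l}^2\big)+2C_{AB}[\chi].
\end{split}
\end{equation}
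In each of the two cases, one of the two squares absorbs the terms $t_j^2$, through the elementary inequality
\begin{equation}\label{eq:absorb}
\lambda\norm{\bz+\bz'}^2-\mu\norm{\bz}^2\ge-\frac{\lambda\mu}{\lambda-\mu}\norm{\bz'}^2\qquad(\lambda>\mu>0).
\end{equation}

\paragraph{The case $U\in\Vcal$.} All $t_j$ have a common value $t$, and $\bnu\cdot\sum_i\bu_i=mt+\bnu\cdot(\bu_A+\bu_B)$. Since $m\ge7$, we have $0.081\,mt^2\le0.0116(mt)^2$. By \eqref{eq:absorb} with $\lambda=\pi/2$ and $\mu=0.0116$, the first line of \eqref{eq:reduced} is at least
\[
0.01\sum_j\norm{\bu_j}^2-0.012\norm{\bu_A+\bu_B}^2 .
\]
Here $\by_l=\beta_l\btau_l$ for scalars $\beta_l$, and $\wb_A\cdot\btau_B=-\wb_B\cdot\btau_A=\sin\delta$. Let $\psi(\delta)=\chi(\cos\delta)-0.012\cos\delta$. The second line of \eqref{eq:reduced}, minus $0.012\norm{\bu_A+\bu_B}^2$, is at least
\begin{equation}\label{eq:plane}
0.054(\alpha_A^2+\alpha_B^2)+0.331(\beta_A^2+\beta_B^2)+2\psi\,\alpha_A\alpha_B-2\psi'(\alpha_A\beta_B-\alpha_B\beta_A)-2\psi''\beta_A\beta_B .
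\end{equation}
On $[0.639,0.7]$ we have $\chi'(\cos\delta)=\frac\pi2-\delta-\cos\delta\in[0.105,0.13]$, so $\psi'<0$ and $\psi'''=-\psi'+(2-3\sin\delta)\cos\delta>0$. To four places, $(\psi,-\psi',\psi'')$ equals $(0.0125,0.0698,0.1467)$ at the left endpoint and $(0.0086,0.0605,0.1573)$ at the right one. So all three functions are monotone, and
\[
|\psi|\le0.013,\qquad|\psi'|\le0.07,\qquad|\psi''|\le0.158 .
\]
With $X=(\alpha_A^2+\alpha_B^2)^{1/2}$ and $Y=(\beta_A^2+\beta_B^2)^{1/2}$, the expression in \eqref{eq:plane} is thus at least
\[
0.041X^2-0.14XY+0.173Y^2\ge0.01(X^2+Y^2),
\]
because $0.031\cdot0.163>0.07^2$. This proves the first claim.

\paragraph{The case $U\in\Vcal^\perp$.} Now $\bu_A,\bu_B\in\Pi^\perp$ and $\sum_jt_j=0$. With $c_l=\wb_l\cdot\bnu\in[0.9,1]$,
\[
M\bnu=\sum_jt_j\wb_j+(c_A\bu_A+c_B\bu_B).
\]
This vector is orthogonal to $\bnu$ and $M$ is symmetric, so $\frac12\norm{M}_F^2\ge\norm{M\bnu}^2$. Moreover $\norm{\sum_jt_j\wb_j}^2=(1-\rho_0)\sum_jt_j^2$, so $0.072\sum_jt_j^2\le0.073\norm{\sum_jt_j\wb_j}^2$. By \eqref{eq:absorb} with $\lambda=1$ and $\mu=0.073$, the first line of \eqref{eq:reduced} is at least
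\[
0.001\sum_j\norm{\bu_j}^2-0.08\norm{c_A\bu_A+c_B\bu_B}^2 .
\]
In the second line, $\alpha_l=0$ and $C_{AB}[\chi]=\chi'(\cos\delta)\,\bu_A\cdot\bu_B$. Since $|\chi'(\cos\delta)-0.08\,c_Ac_B|\le0.07$, we get
\[
Q(U)\ge0.001\sum_j\norm{\bu_j}^2+0.014\norm{\bu_A}^2-0.14\norm{\bu_A}\norm{\bu_B}+0.459\norm{\bu_B}^2 .
\]
This is positive for $U\ne0$, because $0.014\cdot0.459>0.07^2$.
\end{proof}

\subsubsection{A Critical Point}

If $W_0+U$ lies on the boundary of $\Bcal$, then Lemmas~\ref{lem:data} and~\ref{lem:pd} give
\[
\nabla L(W_0+U)\cdot U\ge0.01\epsilon^2-\norm{\nabla L(W_0)}\,\epsilon>0 .
\]
So the minimum of $L$ over $\Bcal$ is attained at an interior point $W^*$, where the gradient is orthogonal to $\Vcal$. The symmetries that define $\Vcal$ are orthogonal maps which preserve $L$ and fix $W^*$. Hence they fix the gradient at $W^*$, which therefore lies in $\Vcal$ and must vanish. They also commute with the Hessian, which therefore preserves $\Vcal$ and $\Vcal^\perp$, and is positive definite by \lemref{lem:pd}. The last coordinate of $\bw_A$ is negative, so $W^*$ is a spurious local minimum.\qed

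\subsection{Proof of Corollary \ref{cor:main}}

Consider arbitrary targets in $\reals^k$, and a regular critical point at which $Q$ is positive definite. Pad all vectors with zeros to obtain a point in dimension $d$. It has the same loss, and is critical by \eqref{eq:grad}. By \eqref{eq:hess}, each new coordinate adds a term $h^\top Gh$ to $Q$, where $h\in\reals^n$ lists that coordinate of $\bu_1,\ldots,\bu_n$, and $G=(\kappa'(\rho_{ij}))_{i,j}+\mathrm{diag}(\sigma_i/r_i)$. In the original dimension,
\[
\sum_{t=1}^kQ(h_1\be_t,\ldots,h_n\be_t)=k\,h^\top Gh .
\]
Indeed, $H_i$ has trace $k\sigma_i$, and the last two terms of $C_{ij}[\kappa]$ sum over $t$ to $\pm h_ih_j\rho_{ij}(1-\rho_{ij}^2)^{1/2}$ and cancel. So $G$ is positive definite, and the padded point is a local minimum. This proves the first claim.

By the implicit function theorem, the minimum of \thmref{thm:main} persists, with positive loss and positive definite Hessian, for all targets in some neighborhood of $(\be_1,\ldots,\be_k)$ in $(\reals^k)^k$. This neighborhood does not depend on $d$. By standard concentration, the Gram matrix of the Gaussian targets, divided by $cd$, lies within any fixed distance of $I$ with probability $1-\exp(-\Omega(d))$. A rescaling and an orthogonal map then carry the targets into that neighborhood, and the previous paragraph applies.\qed

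\subsection{Technical Proofs}\label{sec:technical}

\subsubsection{Proof of \lemref{lem:key}}

Let $K(\bw,\bz)$ denote the quantity in \eqref{eq:kernel}. Up to a constant,
\[
L=\frac\pi2\sum_i\norm{\bw_i}^2+\sum_{i<j}K(\bw_i,\bw_j)-\sum_{i,j}K(\bw_i,\bv_j).
\]
When $\bw$ moves with velocity $\bu=\alpha\wb+\by$, the quantities $\norm{\bw}$, $\wb$ and $\rho=\wb\cdot\zb$ have derivatives $\alpha$, $\by/\norm{\bw}$ and $\by\cdot\zb/\norm{\bw}$. Hence
\[
\nabla_{\bw}K=\kappa'\bz+(\kappa-\rho\kappa')\norm{\bz}\wb,
\]
which gives \eqref{eq:grad}. Differentiate again, using $(\kappa-\rho\kappa')'=-\rho\kappa''$, and take the inner product with $\bu$. Moving $\bw$ with velocity $\bu$, or $\bz$ with velocity $\bu'=\alpha'\zb+\by'$, gives respectively
\[
\frac{\norm{\bz}}{\norm{\bw}}\Big((\kappa-\rho\kappa')\norm{\by}^2+\kappa''(\by\cdot\zb)^2\Big),\qquad
\kappa'\,\bu\cdot\bu'+(\kappa-\rho\kappa')\alpha\alpha'+\kappa''(\by\cdot\zb)(\by'\cdot\wb).
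\]
Summing over pairs proves \eqref{eq:hess}. Finally, $C_{ij}[\phi]$ is linear in $\phi$, and expanding the squares shows that
\[
\sum_{i,j}C_{ij}[1]=\Big(\sum_i\alpha_i\Big)^2,\qquad\sum_{i,j}C_{ij}[\rho]=\Norm{\sum_i\bu_i}^2,\qquad\sum_{i,j}C_{ij}[\rho^2]=\norm{M}_F^2 .
\]
As $\chi(1)=\frac{\pi-3}2$ and $\chi'(1)=\frac\pi2-1$, this gives \eqref{eq:squares}.\qed

\subsubsection{Proof of \lemref{lem:ball}}

Move along the segment from $W_0$ to $W_0+U\in\Bcal$, and note that $\sum_i\norm{\bu_i}\le\sqrt{20}\,\epsilon<4.5\epsilon$. By Table~\ref{tbl:points}, throughout the segment $r\ge1$, $r_l\ge0.27$ and $\norm{\bs}\ge2.6$. So $\wb_j$, $\wb_l$ and $\bnu$ turn by at most $\epsilon$, $4\epsilon$ and $2\epsilon$ respectively. With Table~\ref{tbl:points} and \lemref{lem:data}, this gives regularity and the first four bounds. Since $\sum_{\bz}\norm{\bz}\le40$, it also gives $\sum_{\bz}|\bz\cdot\wb_i|\le6.2$ along the segment.

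To compare the forms $H_i$, carry an orthonormal basis of $\bw_i^\perp$ along with $\wb_i$, by rotating in the plane in which $\wb_i$ moves. For $i=l$, this carries $\btau_l$ to $\btau_l$ and fixes $\Pi^\perp$. In the moving basis, $P_i\bz$ has speed at most $\norm{\dot{\bz}}+|\bz\cdot\wb_i|\,\epsilon/r_i$. For a unit vector $\by$, the function $\zeta\mapsto\norm{\zeta}+(\zeta\cdot\by)^2/\norm{\zeta}$ is $2$-Lipschitz, since its gradient has squared norm $4-3(1-(\bar\zeta\cdot\by)^2)^2$. So if $r_i\ge r_*$ along the segment, then on a carried unit vector $H_i$ changes by at most $2(4.5+6.2/r_*)\epsilon$. By Table~\ref{tbl:curv}, $|H_i|/r_i\le1$ on unit vectors at $W_0$. Hence $S_i$ changes by at most
\[
\frac{2(4.5+6.2/r_*)+1}{r_*}\,\epsilon .
\]
For $r_*=0.27$ this is less than $0.021$, which gives the bounds on $S_A$ and $S_B$. For $r_*=1$ it is less than $0.003$.

It remains to treat $S_j$. At $W_0$, write $\by=t\bnu+\by'$ with $\by'\perp\bnu$. Table~\ref{tbl:curv} gives
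\[
S_j(\by)\ge0.35\norm{\by'}^2-0.122|t|\norm{\by'}-0.033\,t^2\ge0.05\norm{\by}^2-0.096\,t^2 .
\]
For a carried unit vector $\by$, the number $t^2=(\by\cdot\bnu)^2$ changes by at most $6\epsilon$. So on $\Bcal$ we have $S_j(\by)\ge0.046\norm{\by}^2-0.096\,t^2\ge0.04\norm{\by}^2-0.09\,t^2$.\qed

\end{document}
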